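# When Strong Secrecy Cannot Be Obtained from Randomness That the Eavesdropper Can Decode

Claude

*Autonomous unpublished manuscript*

**Summary.** A wiretap code is capacity-based if the eavesdropper could decode the encoder's randomness once she is told the message. Bloch and Laneman conjectured that such codes cannot achieve the strong secrecy capacity of a discrete memoryless channel. We determine the eavesdropper channels for which this holds for every main channel. Call a channel *rigid* if no two different input distributions, each decodable without error from one channel use, have the same output distribution. Against a rigid channel, capacity-based codes achieve no positive rate with strong secrecy. Against any other channel, they achieve the secrecy capacity for some main channel.

We also measure the failure in two ways. First, consider a Gaussian wiretap channel, or a discrete one whose eavesdropper channel has distinct rows and an output letter common to all inputs. Every reliable code of length $n$ and fixed positive rate whose codeword is decodable, given the message, with error $\varepsilon\le 1/2$ has divergence at least of order $\min\{\sqrt{n\log(1/\varepsilon)},n\}$. Second, consider a Gaussian eavesdropper channel, or a discrete one with distinct rows and transitive confusability. The variational distance between two messages is then given by an optimal matching of their codewords, up to a power of $\varepsilon$ and uniformly in $n$.

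## 1. Introduction

In information-theoretic secrecy, Alice conveys a message or key $S$ to Bob through a word $X^n$, while Eve observes a noisy version $Z^n$ of that word. Weak secrecy asks that $I(S;Z^n)/n$ vanish. Strong secrecy [5] asks that the unnormalized divergence from the ideal distribution vanish, or at least that the variational distance vanish.

The oldest method of obtaining secrecy uses error correction. Each message is assigned a subcode that Eve could decode, with rate so large that it occupies her whole channel. This method underlies the proofs of Wyner [15], Csiszár and Körner [6], and Ahlswede and Csiszár [1]. It also underlies the LDPC construction of [11] and the first polar construction of [9]. Such *capacity-based* codes give weak secrecy. Whether they can give strong secrecy is the subject of this paper.

Watanabe, Matsumoto and Uyematsu [14] gave a negative answer when $X^n$ is i.i.d. and $S$ is the output of a Slepian–Wolf encoder. Provided that the conditional self-information has positive variance, the divergence grows at least like $\sqrt n$ and the variational distance tends to one. Their work extends Hayashi's result [8] on the folklore theorem of Han [7]. Bloch and Laneman [3] proved a negative result for *random* capacity-based codes on symmetric channels, and conjectured it for all such codes and all discrete memoryless channels. Mahdavifar and Vardy [9] conjectured that their weakly secure polar scheme is not strongly secure, and gave evidence for a noiseless main channel.

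The proofs in [14] apply the central limit theorem to $\log P(X^n|Z^n)$. For a general code this quantity is not a sum of independent terms, and the output distribution that the messages must share is arbitrary. Second-order converses such as those of [16] bound the largest secret rate, and so do not restrict codes of smaller rate.

We prove three results for arbitrary codes.

1. **The conjecture of Bloch and Laneman** (Theorem 12, Corollary 13). If Eve's discrete channel is rigid, capacity-based codes with strong secrecy have rate zero. Otherwise they achieve the secrecy capacity for some main channel. For physically degraded channels we determine their largest rate.

2. **A square-root law** (Theorem 5). Suppose that both channels are Gaussian, or that Eve's channel is discrete with distinct rows and a common output letter. At a fixed positive rate, both conclusions of [14] hold for every reliable code. If Eve's error given the message is $\varepsilon\le1/2$, the divergence is at least of order $\min\{\sqrt{n\log(1/\varepsilon)},n\}$. The conjecture of Mahdavifar and Vardy follows.

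3. **A matching theorem** (Theorem 14). Suppose that Eve's channel is Gaussian, or discrete with distinct rows and transitive confusability. For distinguishing two messages, decodable randomness is worth essentially no more than public randomness. If Bob's channel is also Gaussian, or discrete with all inputs confusable, then Eve decodes any fixed number of bits that Bob decodes (Corollary 15).

Section 2 gives the definitions. Section 3 treats the divergence and Section 4 the variational distance. Section 5 concludes, and three lemmas are proved in the appendices.

The three results cover different ground. The first applies to every discrete channel but concerns only the rate. The second tolerates a large decoding error but needs a positive rate. The third needs a small decoding error but applies even to one bit.

## 2. Preliminaries

### 2.1 Codes and Security Criteria

Logarithms are natural. We write $d$ for the variational distance, normalized to $[0,1]$, and $P_e(A|B)$ for the least error probability in guessing $A$ from $B$. Integrals over finite sets are sums.

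The memoryless channel $P_{YZ|X}$ has marginals $V$ to Bob and $W$ to Eve. We write $W_a=W(\cdot|a)$. In the *discrete case* all alphabets are finite and $|\mathcal X|\ge2$. In the *Gaussian case* the input is real, and $W$ and $V$ add Gaussian noise of variances $1$ and $\sigma^2>0$. No power constraint is needed.

**Definition 1.** A *code* is a pair $(S,X^n)$ of random variables with finitely many values, where $S\in\{1,\dots,M\}$. Let $(Y^n,Z^n)$ be the channel output for $X^n$, and let $P_{\rm unif}$ be uniform on $\{1,\dots,M\}$. Put
$$\beta=P_e(S|Y^n),\qquad \varepsilon=P_e(X^n|S,Z^n),\qquad \bar\varepsilon=\frac1n\sum_{i=1}^nP_e(X_i|S,Z^n),$$
$$D=D(P_{SZ^n}\|P_{\rm unif}\times P_{Z^n}),\qquad \Delta=d(P_{SZ^n},P_{\rm unif}\times P_{Z^n}).$$

The criteria $D$ and $\Delta$ are those of [14]. By Pinsker's inequality, $D\to0$ implies $\Delta\to0$. For a uniform message, $D=I(S;Z^n)$. In the setting of [14], $X^n$ is i.i.d., $Y^n=X^n$, $S$ is a function of $X^n$, and $\varepsilon$ is the Slepian–Wolf error probability.

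### 2.2 Capacity-Based Codes and Classes of Channels

**Definition 2.** A sequence of codes is *capacity-based* if $\bar\varepsilon\to0$. This holds in particular if $\varepsilon\to0$.

**Remark 3.** In [3], a capacity-based code has an independent uniform auxiliary message $S'$. Its rate tends to the capacity of $W$, and Eve can decode it from $(S,Z^n)$. For a discrete $W$ with distinct rows, Definition 2 includes these codes, even if the encoder uses further local randomness. Indeed, Fano's inequality gives
$$\sum_iI(X_i;Z_i|S,S',Z_{<i})=I(X^n;Z^n|S)-I(S';Z^n|S)=o(n).$$
With distinct rows, $I(X;Z)=0$ forces $H(X)=0$. By compactness, $\sum_iH(X_i|S,S',Z_{<i})=o(n)$, and hence $\bar\varepsilon\to0$.

**Definition 4.** Two inputs $a,b$ of a discrete channel are *confusable* if the supports of $W_a$ and $W_b$ meet. A distribution on $\mathcal X$ is *zero-error* if no two distinct letters of its support are confusable. The channel is *rigid* if distinct zero-error distributions have distinct output distributions. We also use two further conditions.

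- **(A)** Either we are in the Gaussian case, or $W$ is discrete with distinct rows and some output letter $*$ has $W(*|a)>0$ for every $a$.
- **(B)** Either $W$ is Gaussian, or $W$ is discrete with distinct rows and confusability is transitive.

Every channel with linearly independent rows is rigid. A discrete channel satisfying (A) is rigid and satisfies (B). Condition (A) holds for every positive channel matrix with distinct rows, and for every discrete binary-input channel that is neither noiseless nor useless.

For a discrete channel with distinct rows, fix $\rho\in(0,1)$ such that $\sum_z\sqrt{W_a(z)W_b(z)}\le\rho$ whenever $a\ne b$.

## 3. Divergence Criterion

### 3.1 Statement of Results

**Theorem 5.** *Assume (A), and let $R,\xi>0$. There are $c,C,n_0>0$, depending only on $R$, $\xi$ and the channels, such that every code with $n\ge n_0$ and $\log M\ge nR$ has the following properties.*

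*(a) If $\beta+\varepsilon\le1-\xi$, then*
$$D\ge c\sqrt{n\lambda},\qquad\text{where }\lambda=\min\{1+\log(1/\varepsilon),\,n\}.$$

*(b) $\beta+\varepsilon+\Delta\ge1-C(\log n)/\sqrt n$.*

*(c) If $\beta+\Delta\le1-\xi$, then $H(X^n|S,Z^n)\ge c\sqrt n$.*

By (a), an exponentially small $\varepsilon$ destroys even weak secrecy. By (c), a reliable and strongly secure code must use at least $c\sqrt n$ nats of randomness beyond $I(X^n;Z^n|S)$.

**Corollary 6.** *Consider the weak-security polar scheme of [9, Section IV], with exponent parameter $b\in(0,1/2)$ and a uniform message. If Eve's capacity and the secrecy capacity are positive, then $I(S;Z^n)\ge c\,n^{(1+b)/2}$ for some $c>0$ and all large $n$.*

*Proof.* By [9], the rate tends to the secrecy capacity and $\beta\to0$. The random bits occupy bit-channels whose Bhattacharyya parameters for Eve are below $2^{-n^b}/n$. Hence $\varepsilon\le2^{-n^b}$ by [9, Eq. (24)]. Condition (A) holds, so Theorem 5(a) applies. $\square$

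**Remark 7.** The order in (a) cannot be improved in general. Take a discrete $W$, a noiseless main channel, and an i.i.d. input with $H(X|Z)\ge R$. For $1\le\lambda\le n$, bin $X^n$ at random into $M=\lceil e^{nH(X|Z)+K\sqrt{n\lambda}}\rceil$ bins. For a large constant $K$, the usual binning bound and Hoeffding's inequality give $\mathrm E\varepsilon\le e^{-\lambda}/3$. Jensen's inequality gives
$$\mathrm ED\le\mathrm E\log\bigl(1+MP(X^n|Z^n)\bigr)=O(\sqrt{n\lambda}).$$
By Markov's inequality, some binning has $\varepsilon\le e^{-\lambda}$ and $D=O(\sqrt{n\lambda})$.

Rigidity alone does not imply (a). The channel on $\mathbb Z_3$ that adds a fair bit is rigid, and for uniform inputs $P(X^n|Z^n)=2^{-n}$. With $M=2^{n+k}$, random binning gives $\mathrm E\varepsilon\le2^{-k}$ and $\mathrm ED\le\log(1+2^k)$.

### 3.2 Proof of Theorem 5

We omit the superscript $n$ on words. Put $U=(S,X)$, and write $P(u|z)$ and $P(s|z)$ for the posteriors given $Z=z$. Let $U'=(S',X')$ be a conditionally independent copy of $U$ given $Z$.

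We add a small amount $\theta$ of noise to $Z$. This moves the law of $(U,Z)$ by $O(\theta\sqrt n)$, but lowers the logarithm of the posterior of $U$ by order $\theta n$. Bounding fluctuations by such a perturbation is a general method of Chatterjee [4]. The work here is to prove the decrease for an arbitrary code.

In the discrete case, let the kernel $T_\theta$ replace a letter by $*$ with probability $\theta$. Put $r(a)=1/W(*|a)$ and
$$\Sigma(x,z)=\sum_i\bigl(r(x_i)\mathbf 1[z_i=*]-1\bigr),\qquad N(x,x',z)=(1-\rho)\,\bigl|\{i:z_i=*,\ x_i\ne x_i'\}\bigr|.$$
In the Gaussian case, let $T_\theta$ add Gaussian noise of variance $2\theta/(1-2\theta)$, and put
$$\Sigma(x,z)=\|z-x\|^2-n,\qquad N(x,x',z)=\|x-x'\|^2/4.$$
Let $\tilde Z$ be the output of $T_\theta^n$ with input $Z$, where $0\le\theta\le1/8$. The next two lemmas are proved in Appendices A and B. Their constants depend only on the channels and on the parameters $\eta$ and $R$.

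**Lemma 8.** *(i) There is $C_0$ such that $1+\chi^2(P_{U\tilde Z}\|P_{UZ})\le e^{C_0n\theta^2}$.*

*(ii) For each $\eta>0$ there are $c_0>0$ and $\theta_0\in(0,1/8]$ such that $\Pr\{\Sigma(X,\tilde Z)>\eta n\}\le e^{-c_0n}$ for $\theta\le\theta_0$.*

*(iii) If $W^n_x(\tilde z)W^n_{x'}(\tilde z)>0$, then*
$$B(x,x',\tilde z):=\int T^n_\theta(\tilde z|z)\sqrt{\frac{W^n_x(z)W^n_{x'}(z)}{W^n_x(\tilde z)W^n_{x'}(\tilde z)}}\,dz\le\exp\left\{\theta\left[\frac{\Sigma(x,\tilde z)+\Sigma(x',\tilde z)}2-N(x,x',\tilde z)\right]\right\}.$$

**Lemma 9.** *There is $\delta>0$ with the following property. For every code there is a set $\mathcal U$ with $\Pr\{U\notin\mathcal U\}\le\beta+e^{-nR/4}$ such that*
$$\mathcal G=\{(u,z):u=(s,x)\in\mathcal U,\ P_U(u)W^n_x(z)>0,\ P(s|z)\le e^{-nR/2}\}$$
*satisfies*
$$\Pr\{(U,Z)\in\mathcal G,\ (U',Z)\in\mathcal G,\ N(X,X',Z)\le\delta n\}\le e^{-\delta n}.$$

Below, $P(\cdot|\tilde Z)$ means the original posterior function evaluated at $\tilde Z$. It is defined almost surely, by Lemma 8(i).

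**Lemma 10.** *There is $c_1\in(0,R/4]$ such that, for $0<t\le c_1n$ and $\theta=12t/(\delta n)$,*
$$\Pr\bigl\{U\in\mathcal U,\ P(S|Z)\le e^{-3nR/4},\ P(U|\tilde Z)\ge e^{-3t}P(U|Z)\bigr\}\le4e^{-t}.$$

*Proof.* Apply Lemma 8(ii) with $\eta=\delta/2$, and take $c_1=\min\{R/4,c_0,\delta\theta_0/12\}$. Let $\mathcal G'$ be the part of $\mathcal G$ on which $\Sigma\le\delta n/2$.

Since $S$ and $\tilde Z$ are independent given $Z$, we have $\mathrm E[P(S|\tilde Z)/P(S|Z)]\le1$. By Markov's inequality and Lemma 8(ii), the part of the event with $(U,\tilde Z)\notin\mathcal G'$ has probability at most $e^{-nR/4}+e^{-c_0n}\le2e^{-t}$.

Let $\pi$ be the probability of the remaining part. On it, $P(U|Z)\le e^{3t/2}\sqrt{P(U|Z)P(U|\tilde Z)}$. Therefore
$$\pi\le e^{3t/2}\,\mathrm E\sum_{u:(u,\tilde Z)\in\mathcal G'}\sqrt{P(u|Z)P(u|\tilde Z)}.$$
Bound the squared expectation by the expected square, and expand that square as a sum over $u,u'$. Bayes' rule gives
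$$P_Z(z)\sqrt{P(u|z)P(u'|z)}=P_Z(\tilde z)\sqrt{P(u|\tilde z)P(u'|\tilde z)}\sqrt{\frac{W^n_x(z)W^n_{x'}(z)}{W^n_x(\tilde z)W^n_{x'}(\tilde z)}}.$$
After integration over $z$, the triple $(u,u',\tilde z)$ has weight $P_Z(\tilde z)P(u|\tilde z)P(u'|\tilde z)B(x,x',\tilde z)$. Thus
$$\pi^2\le e^{3t}\,\mathrm E\Bigl[\mathbf 1\bigl[(U,Z),(U',Z)\in\mathcal G'\bigr]\,B(X,X',Z)\Bigr].$$
Where the indicator is one, Lemma 8(iii) gives $B\le e^{6t}$, and $B\le e^{-6t}$ if $N>\delta n$. By Lemma 9 and $12t\le\delta n$,
$$\pi^2\le e^{3t}\bigl(e^{-6t}+e^{6t-\delta n}\bigr)\le2e^{-3t}.$$
Hence $\pi\le2e^{-t}$. $\square$

*Proof of Theorem 5.* Put $\imath=\log(MP(S|Z))$ and $\ell=-\log P(X|S,Z)$, so that $MP(U|Z)=e^{\imath-\ell}$. For $t>0$,
$$\Pr\{\imath<-t\}\le e^{-t},\qquad \Pr\{\imath>t\}\le\min\left\{\Delta+e^{-t},\frac{D+1}t\right\},\tag{1}$$
$$\Pr\{\ell>t\}\le\min\left\{\varepsilon+e^{-t},\frac{H(X|S,Z)}t\right\}.\tag{2}$$
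For (1), note that $e^{\imath}$ is the density of $P_{SZ}$ with respect to $P_{\rm unif}\times P_Z$. The mean of $\imath$ is $D$, and its negative part has mean at most one. For (2), note that the event that the optimal guess is correct and $\ell>t$ has probability at most $e^{-t}$.

Let $0<t\le c_1n$ and $\mathcal A=\{(u,z):MP(u|z)<e^{-2t}\}$. Then
$$P_{UZ}(\mathcal A)\le p:=\Pr\{\ell>t\}+e^{-t}.$$
If $\imath\le t$, then $P(U|Z)\le P(S|Z)\le e^t/M\le e^{-3nR/4}$. Lemmas 9 and 10 therefore give
$$P_{U\tilde Z}(\mathcal A)\ge1-\beta-\Pr\{\imath>t\}-5e^{-t}.$$
We compare these two probabilities by Lemma 8(i), once with Pinsker's inequality and once with the Cauchy–Schwarz inequality. For a constant $C_1$, this yields
$$1-\beta-\Pr\{\imath>t\}-5e^{-t}\le\min\left\{p+\frac{C_1t}{\sqrt n},\ e^{C_1t^2/n}\sqrt p\right\}.\tag{3}$$

Part (b) follows from (1)–(3) with $t=\log n$.

Next take $t=\xi\sqrt n/(4C_1)$, with $n$ so large that $7e^{-t}\le\xi/4$ and $t\le c_1n$. If $\beta+\Delta\le1-\xi$, the first bound in (3) gives $H(X|S,Z)\ge\xi t/2$, which proves (c). If $\beta+\varepsilon\le1-\xi$, it gives $D+1\ge\xi t/2$. This proves (a) when $\lambda$ is below any fixed constant.

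For larger $\lambda$, take $t=c_2\sqrt{n\lambda}$ with $c_2=\min\{1,c_1,1/(4C_1)\}$. Then $c_2\lambda\le t\le c_1n$, and $p\le\varepsilon+2e^{-t}\le5e^{-c_2\lambda}$. The second bound in (3) gives
$$\xi-(D+1)/t\le8e^{-c_2\lambda/4}.$$
Once $\lambda$ exceeds a constant, the right side is at most $\xi/2$. Again $D+1\ge\xi t/2$, which completes (a). $\square$

## 4. Variational Distance Criterion

### 4.1 Statement of Results

We first consider an arbitrary discrete wiretap channel. Let $C_{\rm cb}$ be the supremum of $\liminf\frac1n\log M$ over capacity-based sequences with $\beta\to0$ and $\Delta\to0$.

**Definition 11.** A finite-valued pair $(J,X)$, with $J-X-(Y,Z)$ a Markov chain, is *perfect* if $I(J;Z)=0$ and $H(X|J,Z)=0$.

**Theorem 12.** *For every discrete wiretap channel,*
$$\sup I(J;Y)\le C_{\rm cb}\le\sup I(X;Y|Z),$$
*where both suprema range over perfect pairs. The lower bound is achieved by codes with $\varepsilon=D=0$. The two bounds coincide if $X-Y-Z$ is a Markov chain.*

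**Corollary 13.** *If $W$ is rigid, then $C_{\rm cb}=0$ for every discrete main channel. If $W$ is not rigid, there is a main channel for which both $C_{\rm cb}$ and the secrecy capacity equal $\log2$.*

*Proof.* In a perfect pair, the distributions $P_{X|J=j}$ are zero-error and have the same output distribution. If $W$ is rigid, they coincide. Then $H(X|Z)=H(X|J,Z)=0$, and the upper bound vanishes.

Otherwise, take zero-error distributions $\mu_0\ne\mu_1$ with a common output distribution $Q$. A letter $a$ in either support has mass $Q(\operatorname{supp}W_a)$. Deleting common letters and renormalizing therefore makes the supports disjoint and keeps the outputs equal. Let $Y=\mathbf 1[X\in\operatorname{supp}\mu_1]$, let $J$ be a fair bit, and draw $X$ from $\mu_J$. This pair is perfect, and $I(J;Y)=\log2$ is the capacity of Bob's channel. $\square$

By Remark 3, the conjecture of [3] holds for every rigid $W$. Some restriction on the channel is necessary even under the narrower definition used there. On $\mathbb Z_4$, let Eve's channel add a fair bit, and let $Y=X$. Send $X_i=S_i+2S_i'$, where $S_i$ is a message bit and $S_i'$ an auxiliary bit. Then $\beta=\varepsilon=D=0$, the message rate is the secrecy capacity, and the auxiliary rate is Eve's capacity. Making $o(n)$ letters constant produces any desired vanishing back-off.

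We now remove all assumptions on the rate. For nonnegative functions, define the overlap $\omega(g,h)=\int\min(g,h)$. For probability densities it equals $1-d(g,h)$.

Let $\mu_0,\mu_1$ be finitely supported distributions on $\mathcal X^n$, and let $\varepsilon_k=P_e(X^n|Z^n)$ when $X^n\sim\mu_k$. For words $u,v$ in the respective supports, put
$$p_u=\mu_0(u)W_u^n,\qquad q_v=\mu_1(v)W_v^n.$$
A *matching* $\mathcal P$ is a set of pairs $(u,v)$ in which no first component and no second component is repeated. Its value is
$$\omega(\mathcal P)=\sum_{(u,v)\in\mathcal P}\omega(p_u,q_v).$$
The *distance* between words means Hamming distance in the discrete case and squared Euclidean distance in the Gaussian case.

**Theorem 14.** *Assume (B). There are $\rho\in(0,1)$, $K>1$ and $C,\gamma>0$, depending only on $W$, with the following property. For all $n,\mu_0,\mu_1$ and every integer $m\ge1$, some matching $\mathcal P$ of pairs at distance less than $m$ satisfies*
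$$\omega(\mu_0W^n,\mu_1W^n)\le\omega(\mathcal P)+6\rho^m+5K^m(\varepsilon_0+\varepsilon_1).\tag{4}$$
*Consequently, with the maximum taken over all matchings,*
$$0\le1-\max_{\mathcal P}\omega(\mathcal P)-d(\mu_0W^n,\mu_1W^n)\le C(\varepsilon_0+\varepsilon_1)^\gamma.\tag{5}$$
*For a discrete channel whose confusability is not transitive, (5) fails already at $n=1$.*

To interpret (5), suppose that a bit $k$ is sent by drawing a word from $\mu_k$. Tell Eve the matched pair whose $k$-side was drawn, and reveal everything if the word is unmatched. Given this information the encoder is deterministic, and the variational distance between her two views is $1-\omega(\mathcal P)$. For the best matching, she does almost as well without being told anything.

**Corollary 15.** *Assume (B) and a uniform message. In the discrete case, assume also that any two inputs are confusable for Bob's channel. There are $C,\gamma>0$, depending only on the channels, such that every code satisfies*
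$$P_e(S|Z^n)\le CM(\beta+\varepsilon)^\gamma,\qquad(1-\Delta)^2\le\frac1M+C(\beta+\varepsilon)^\gamma.$$

For a fixed number of messages, $\beta\to0$ and $\varepsilon\to0$ thus imply that Eve decodes the message herself. This holds however much noisier her channel is than Bob's.

**Remark 16.** Let $W$ be binary symmetric with crossover probability $p<1/2$, and let $\mu_0,\mu_1$ have disjoint supports. Testing one coordinate gives $\omega(p_u,q_v)\le p(\mu_0(u)+\mu_1(v))$. By (5), Eve guesses a fair bit with error at most $p+C(\varepsilon_0+\varepsilon_1)^\gamma$. Sending the bit uncoded already achieves $p$.

Inequality (4) also shows that, under (B), the union of two reliable channel codes whose mutual distance tends to infinity is reliable on the same channel. The threshold arguments of [10], [12] also deduce reliability from large distance, but for linear codes and a slightly less noisy channel.

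### 4.2 Proof of Theorem 12

For the lower bound, fix a perfect pair. Encode a uniform message with a channel code for $P_{Y|J}$, and pass each letter through $P_{X|J}$. Eve's output has law $P_Z^n$ for every message, and $(J_i,Z_i)$ determines $X_i$. Every rate below $I(J;Y)$ is therefore achieved with $\varepsilon=D=0$.

For the upper bound, we condition on all of Eve's outputs but one, as in EXIT analysis [2]. Write $Z_{\sim i}$ for $Z^n$ without $Z_i$. We can couple $S$ with a uniform variable independent of $Z^n$ so that the two differ with probability $\Delta$. Two applications of Fano's inequality then give
$$(1-\beta-\Delta)\log M-\log4\le I(S;Y^n|Z^n)\le I(X^n;Y^n|Z^n)\le\sum_iI(X_i;Y_i|Z_i,Z_{\sim i}).\tag{6}$$
Given $Z_{\sim i}=w$, the pair $(S,X_i)$ is a code of length one for the same channel. For a code of length one, put
$$\Psi=P_e(X|S,Z)+d(P_{SZ},P_S\times P_Z).$$
The triangle inequality gives $d(P_{SZ},P_S\times P_Z)\le2d(P_{SZ},P_{\rm unif}\times P_Z)$. Hence the average of $\Psi$ over $i$ and $w$ is at most $\bar\varepsilon+2\Delta$.

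Describe a code of length one by the law $\Pi$ of the random distribution $\mu=P_{X|S}(\cdot|S)$. Let $\bar\mu$ be the mean of $\mu$, and let $\varepsilon(\mu)=P_e(X|Z)$ for $X\sim\mu$. Then
$$\Psi=\int\bigl[\varepsilon(\mu)+d(\mu W,\bar\mu W)\bigr]\,d\Pi(\mu).$$
Both $\Psi$ and $I(X;Y|Z)$ are continuous on the weakly compact set of all laws $\Pi$ on the simplex.

If $\Psi=0$, then $\Pi$ is carried by zero-error distributions with a common output. Such a distribution is determined by its support. Thus $\Pi$ has finite support and describes a perfect pair.

Let $\bar C$ be the claimed upper bound, and let $\eta>0$. On the compact set where $I(X;Y|Z)\ge\bar C+\eta$, the function $\Psi$ is bounded away from zero. Hence there is $L$ such that $I(X;Y|Z)\le\bar C+\eta+L\Psi$ for every $\Pi$. The right side of (6) is therefore at most
$$n\bigl[\bar C+\eta+L(\bar\varepsilon+2\Delta)\bigr].$$
Letting $n\to\infty$ and then $\eta\to0$ proves the upper bound.

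Finally, a perfect pair has $I(X;Y|Z)=I(J;Y|Z)=I(J;Y,Z)$. If $X-Y-Z$, this equals $I(J;Y)$. $\square$

### 4.3 Proofs of Theorem 14 and Corollary 15

In the Gaussian case, first replace each letter $x_i$ by $k$ copies of $x_i/\sqrt k$. This is an isometric embedding, and the output noise orthogonal to its image carries no information. All distances, overlaps and error probabilities are unchanged. Taking $k$ large, we may assume that any two of our words differ by at most one in each coordinate. Set $\rho=e^{-1/8}$ in this case.

For a function $g$ on $\mathcal Z^n$ and $1\le j\le n$, write
$$\langle g\rangle_j(z)=\int_{\mathcal Z^j}g(y,z_{>j})\,dy.$$
We use the following form of Doob's maximal inequality.

**Lemma 17.** *Let $g,h\ge0$ be integrable, and let $\alpha>0$. Let $E$ be the set where $\langle g\rangle_j\le\alpha\langle h\rangle_j$ for some $j$. Then $\int_Eg\le\alpha\int h$.*

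*Proof.* Let $E_j$ be the set where $j$ is the largest such index. Membership in $E_j$ depends only on $z_{>j}$, so $\int_{E_j}g\le\alpha\int_{E_j}h$. Sum over $j$. $\square$

Suppose that $\omega(W^n_u,W^n_v)>0$. We call $u,v$ *near* if their distance is less than $m$, and *far* otherwise. Put
$$f_u=\min\bigl(p_u,\max_vq_v\bigr),\qquad r_v=\max_{v'\ne v}q_{v'},\qquad g_v=\min(q_v,r_v),$$
where an empty maximum is zero. Pointwise, $\sum_vg_v\le2(\sum_vq_v-\max_vq_v)$. Hence
$$\sum_v\int g_v\le2\varepsilon_1.\tag{7}$$

The next lemma is proved in Appendix C. Part (ii) says that, on a prefix where $u$ and $v$ differ little, words that compete with $u$ also compete with $v$.

**Lemma 18.** *There is $L\ge1$, depending only on $W$, such that the following hold.*

*(i) If $v,v'$ are near the same word, then $\omega(W^n_v,W^n_{v'})\ge L^{-m}$.*

*(ii) Let $u,v$ be far, and let $j$ be the least index at which their prefixes have distance at least $m$. At every $z$ with $\langle p_u\rangle_j\ge\langle q_v\rangle_j>0$,*
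$$\frac{\langle f_u\rangle_j}{\langle p_u\rangle_j}\le2\rho^m+L^m\frac{\langle g_v\rangle_j}{\langle q_v\rangle_j}.$$

*Proof of Theorem 14.* Let $u(z)$ and $v(z)$ maximize $p_u(z)$ and $q_v(z)$, and put $w(z)=\min(p_{u(z)}(z),q_{v(z)}(z))$. Then
$$\omega(\mu_0W^n,\mu_1W^n)\le\int w+\varepsilon_0+\varepsilon_1.\tag{8}$$
Wherever $w(z)>0$, the pair $(u(z),v(z))$ is either near or far. Put $K=L/\rho$.

*Far pairs.* Consider a point $z$ with $w(z)>0$ whose pair $(u,v)$ is far. Let $j$ be as in Lemma 18(ii), and suppose first that $\langle p_u\rangle_j\ge\langle q_v\rangle_j$. By that lemma, at least one of
$$\langle f_u\rangle_j\le3\rho^m\langle p_u\rangle_j,\qquad\langle q_v\rangle_j\le K^m\langle g_v\rangle_j$$
holds at $z$.

At points of the first kind, use $w=f_u$ and apply Lemma 17 separately for each $u$. These points contribute at most $3\rho^m\sum_u\mu_0(u)=3\rho^m$ to $\int w$. At points of the second kind, use $w\le q_v$ and apply Lemma 17 for each $v$. By (7), they contribute at most $2K^m\varepsilon_1$.

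The case $\langle p_u\rangle_j<\langle q_v\rangle_j$ follows by exchanging the two codes. In total, far pairs contribute at most
$$6\rho^m+2K^m(\varepsilon_0+\varepsilon_1).\tag{9}$$

*Near pairs.* Call $v$ *crowded* if there is $v'\ne v$ with $\mu_1(v')\ge\mu_1(v)$ such that $v$ and $v'$ are near a common word. By Lemma 18(i), a crowded $v$ has $\int g_v\ge L^{-m}\mu_1(v)$. By (7), the crowded words have total mass at most $2L^m\varepsilon_1$. Define crowded words $u$ in the same way. Their total mass is at most $2L^m\varepsilon_0$.

Let $\mathcal P$ consist of the near pairs in which neither word is crowded. It is a matching, because of two words near a common word, at least one is crowded. Near pairs therefore contribute at most
$$\omega(\mathcal P)+2L^m(\varepsilon_0+\varepsilon_1).\tag{10}$$
Combining (8)–(10) proves (4).

Every matching has $\omega(\mathcal P)\le\omega(\mu_0W^n,\mu_1W^n)$, which is the left inequality of (5). For the right inequality, put $\gamma=\log(1/\rho)/\log(K/\rho)$. Then
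$$\inf_{m\ge1}(\rho^m+K^mx)\le C'x^\gamma\qquad(0\le x\le2).\tag{11}$$
For $0<x<1$, this follows by taking the least $m$ with $(\rho/K)^m\le x$. The remaining values of $x$ are immediate.

Finally, suppose that $b$ is confusable with $a$ and with $a'$, but $a$ and $a'$ are not confusable. Let $\mu_0$ be uniform on $\{a,a'\}$, and let $\mu_1$ be concentrated on $b$. Then $\varepsilon_0=\varepsilon_1=0$, and the overlap is $\omega(p_a,q_b)+\omega(p_{a'},q_b)$. Both terms are positive, while a matching contains at most one of the two pairs. $\square$

*Proof of Corollary 15.* We may assume $M\ge2$. Let $\beta_s$ and $\varepsilon_s$ be the conditional error probabilities given $S=s$, and let $P_s=P_{Z^n|S=s}$.

There is $\kappa_V>0$ such that $\omega(V_u^n,V_v^n)\ge\kappa_V^m$ for words at distance less than $m$. This follows from the estimates (14) of Appendix C, applied to $V$. For $s\ne s'$, apply (4) to the two conditional input distributions. The resulting matching satisfies
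$$\beta_s+\beta_{s'}\ge\omega(\mu_0V^n,\mu_1V^n)\ge\kappa_V^m\sum_{(u,v)\in\mathcal P}\min(\mu_0(u),\mu_1(v))\ge\kappa_V^m\,\omega(\mathcal P).$$
Let $\bar\omega$ be the average of $\omega(P_s,P_{s'})$ over $s\ne s'$. For every $m$,
$$\bar\omega\le2\kappa_V^{-m}\beta+6\rho^m+10K^m\varepsilon.$$
By (11) with a larger $K$, we obtain $\bar\omega\le C(\beta+\varepsilon)^\gamma$.

The union bound for maximum-likelihood decoding gives $P_e(S|Z^n)\le M\bar\omega$. For the second claim, put $Q=P_{Z^n}$ and $h_s=\min(P_s/Q,1)$. Jensen's inequality gives
$$(1-\Delta)^2=\left(\int\frac QM\sum_sh_s\right)^2\le\frac1{M^2}\sum_{s,s'}\int Qh_sh_{s'}\le\frac1M+\bar\omega.\qquad\square$$

## 5. Conclusion

Against a discrete eavesdropper, decodable randomness can give strong secrecy at a positive rate only if it already gives perfect secrecy in one channel use. Under (A), the $\sqrt n$ obstruction found in [14] for i.i.d. sources applies to every reliable code of positive rate. Under (B), decodable randomness hides the difference between two messages essentially no better than public randomness.

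Two questions are not settled here. One is the exact value of $C_{\rm cb}$ for channels that are neither rigid nor degraded. The other is whether a rigid channel with nontransitive confusability can hide a single bit with $\varepsilon\to0$.

## Appendix A: Proof of Lemma 8

**Discrete case.** For one letter, $1+\chi^2(W_aT_\theta\|W_a)=1+\theta^2(r(a)-1)$. Multiplying over the letters and averaging over $U$ gives (i).

Given $X=x$, the terms of $\Sigma(x,\tilde Z)$ are independent and bounded, with means $\theta(r(x_i)-1)$. Hoeffding's inequality gives (ii).

For (iii), $B$ is a product over the coordinates. With $a=x_i$ and $b=x_i'$, its $i$th factor is
$$1-\theta+\theta\,\mathbf 1[\tilde z_i=*]\sqrt{r(a)r(b)}\sum_z\sqrt{W_a(z)W_b(z)}.$$
Since $1\le\sqrt{r(a)r(b)}\le(r(a)+r(b))/2$, we have
$$\sqrt{r(a)r(b)}\sum_z\sqrt{W_a(z)W_b(z)}\le\frac{r(a)+r(b)}2-(1-\rho)\mathbf 1[a\ne b].$$
Now apply $1+y\le e^y$ to each factor.

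**Gaussian case.** Put $v=2\theta/(1-2\theta)\le1/3$. For one letter, $1+\chi^2=(1-v^2)^{-1/2}$, which gives (i). Part (ii) is the Chernoff bound for a chi-squared variable.

For (iii), put $\bar x=(x+x')/2$. The function $\sqrt{W_x^nW_{x'}^n}$ is a constant multiple of $W^n_{\bar x}$. Hence
$$B=(1-2\theta)^{n/2}e^{\theta\|\tilde z-\bar x\|^2}\le e^{\theta(\|\tilde z-\bar x\|^2-n)}.$$
The parallelogram identity completes the proof. $\square$

## Appendix B: Proof of Lemma 9

**Discrete case.** Let $\mathcal U=\{(s,x):P_{S|X}(s|x)\ge e^{-nR/4}\}$. Since $P_e(S|X)\le\beta$, the argument for (2) gives $\Pr\{U\notin\mathcal U\}\le\beta+e^{-nR/4}$. On $\mathcal G$,
$$P(x|z)=\frac{P(u|z)}{P_{S|X}(s|x)}\le e^{-nR/4}.$$
Consider the event
$$\mathcal E=\Bigl\{P(X|Z)\le e^{-nR/4},\ \ \bigl|\{i:Z_i=*,\ X_i\ne X_i'\}\bigr|\le\alpha n\Bigr\}.$$
It suffices to find $\alpha\in(0,1/2)$, depending only on $R$ and $W$, such that $\Pr\{\mathcal E\}\le e^{-\alpha n}$. We may then take $\delta=(1-\rho)\alpha$.

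Suppose that $\Pr\{\mathcal E\}>e^{-\alpha n}$. Following the change-of-measure method of [13], let $\hat P$ be the law of $(X,Z,X')$ conditioned on $\mathcal E$. Its divergence from the original law is at most $\alpha n$. In the rest of the discrete case, information quantities refer to $\hat P$. The chain rule for divergence gives
$$H(X|Z)\ge n(R/4-\alpha),\qquad I(X;X'|Z)\le\alpha n,\qquad D(\hat P_{Z|X}\|W^n|\hat P_X)\le\alpha n.\tag{12}$$

Let $A_i=X_i$ if $Z_i=*$, and let $A_i$ be a fixed symbol otherwise. Given $(Z,X')$, the word $A$ lies in a known Hamming ball of radius $\alpha n$. With $h$ the binary entropy, (12) gives
$$H(A|Z)\le H(A|Z,X')+I(X;X'|Z)\le n\bigl[h(\alpha)+\alpha\log|\mathcal X|+\alpha\bigr].$$

Put $\Gamma_i=(X_{<i},Z_{>i})$, and let $D_i$ be the conditional divergence of $\hat P_{Z_i|X_i\Gamma_i}$ from $W$. The chain rule gives
$$H(A|Z)\ge\sum_iH(A_i|X_{<i},Z)\ge\sum_iH(A_i|Z_i,\Gamma_i)-\sum_iI(X_i;Z_{<i}|Z_i,\Gamma_i).$$
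The last sum equals
$$\sum_{j<i}I(X_i;Z_j|X_{<i},Z_{>j})=\sum_jI(X_{>j};Z_j|X_j,\Gamma_j)=D(\hat P_{Z|X}\|W^n|\hat P_X)-\sum_jD_j.$$
Consequently,
$$\sum_i\bigl[H(A_i|Z_i,\Gamma_i)+D_i\bigr]\le n\bigl[h(\alpha)+\alpha\log|\mathcal X|+2\alpha\bigr].\tag{13}$$

For a joint law $Q$ of one pair of letters $(X_1,Z_1)$, define $A_1$ as above and put
$$\Phi(Q)=H_Q(A_1|Z_1)+D(Q_{Z_1|X_1}\|W|Q_{X_1}).$$
This function is lower semicontinuous. If it vanishes, then the channel is $W$, and $X_1$ is constant given $Z_1=*$. Every input can produce $*$, so $X_1$ is constant. By compactness, there is $L$ such that $H_Q(X_1|Z_1)\le R/8+L\Phi(Q)$ for all $Q$.

Apply this inequality given each value of $\Gamma_i$. By (12) and (13),
$$n(R/4-\alpha)\le\sum_iH(X_i|Z_i,\Gamma_i)\le nR/8+Ln\bigl[h(\alpha)+\alpha\log|\mathcal X|+2\alpha\bigr].$$
For sufficiently small $\alpha$, this is a contradiction.

**Gaussian case.** Let $\mathcal D_s$ be Bob's optimal decoding sets, and put $\mathcal U=\{(s,x):V^n_x(\mathcal D_s)\ge e^{-nR/4}\}$. Then $\Pr\{U\notin\mathcal U\}\le\beta+e^{-nR/4}$.

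Fix $x$, and consider the messages $s'$ for which some $(s',x')\in\mathcal U$ has $\|x-x'\|^2\le4\delta n$. Their decoding sets are disjoint, so their number is at most
$$e^{nR/4}\int\sup_{\|x-x'\|^2\le4\delta n}V^n_{x'}(y)\,dy\le e^{nR/4}(1-\sqrt\delta)^{-n/2}e^{2\sqrt\delta\,n/\sigma^2}.$$
Here we used $\|y-x'\|^2\ge(1-\sqrt\delta)\|y-x\|^2-\|x-x'\|^2/\sqrt\delta$.

For small $\delta\le R/8$, this number is at most $e^{3nR/8}$. If $(U',Z)\in\mathcal G$, then $S'$ has posterior probability at most $e^{-nR/2}$. Given $(U,Z)$, the event in the lemma therefore has probability at most $e^{-nR/8}\le e^{-\delta n}$. $\square$

## Appendix C: Proof of Lemma 18

In the discrete case, let $\kappa>0$ be the least overlap of two confusable rows. For words $x,x'$ at distance $k$,
$$\omega(W_x^n,W_{x'}^n)\ge\begin{cases}\kappa^k&\text{discrete case, if all letter pairs are confusable},\\[2pt] \tfrac12e^{-k/4}&\text{Gaussian case}.\end{cases}\tag{14}$$
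The first bound holds because a minimum of products is at least the product of the minima. The second follows from $(\int\sqrt{gh})^2\le2\omega(g,h)$ for densities $g,h$.

Take $L=|\mathcal X|/\kappa^2$ in the discrete case and $L=e^3$ in the Gaussian case.

(i) In the discrete case, $v$ and $v'$ have distance less than $2m$, and their letters are confusable by transitivity. In the Gaussian case, their distance is less than $4m$. Apply (14).

(ii) Fix $z_{>j}$, and write $a=\langle p_u\rangle_j$ and $b=\langle q_v\rangle_j$, so that $a\ge b>0$. As functions of the first $j$ outputs, $p_u=a\phi_u$ and $q_v=b\phi_v$, where $\phi_u,\phi_v$ are the output densities of the two prefixes. We have $f_u\le\min(p_u,q_v)+\min(p_u,r_v)$, and
$$\langle\min(p_u,q_v)\rangle_j\le\sqrt{ab}\int\sqrt{\phi_u\phi_v}\le a\rho^m.$$
It remains to prove
$$\langle\min(p_u,r_v)\rangle_j\le a\rho^m+L^m\frac ab\langle g_v\rangle_j.\tag{15}$$

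**Discrete case.** Let $I$ be the set of the $m$ positions up to $j$ at which $u$ and $v$ differ. Fix all outputs outside $I$. As functions of $y\in\mathcal Z^I$,
$$p_u=\tau aW^m_{u_I},\qquad q_v=\tau bW^m_{v_I},\qquad q_{v'}=c_{v'}W^m_{v'_I},$$
for some $\tau\ge0$ and $c_{v'}\ge0$.

Only those $v'\ne v$ whose letters are confusable with those of $u$ throughout $I$ contribute to $\min(p_u,r_v)$. Let $c^*$ be their largest coefficient, or zero if there are none. There are at most $|\mathcal X|^m$ patterns $v'_I$, so
$$\sum_y\min(p_u,r_v)\le\min(\tau a,|\mathcal X|^mc^*)\le|\mathcal X|^m\frac ab\min(\tau b,c^*).$$
By transitivity, a word attaining $c^*$ is also confusable with $v$ throughout $I$. Thus (14) gives $\sum_yg_v\ge\kappa^m\min(\tau b,c^*)$. Summing over the other outputs in the prefix proves (15).

**Gaussian case.** The two prefixes have distance at most $m+1\le2m$, so $\int\phi_u^2/\phi_v\le e^{2m}$. By Markov's inequality, the set $\{\phi_u>L^m\phi_v\}$ has $\phi_u$-probability at most $e^{-m}\le\rho^m$. Outside this set, $\min(p_u,r_v)\le L^m(a/b)g_v$ pointwise. This proves (15). $\square$

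## References

[1] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography—Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[2] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[3] M. R. Bloch and J. N. Laneman, "Strong secrecy from channel resolvability," *IEEE Trans. Inf. Theory*, vol. 59, 2013. arXiv:1105.5419.

[4] S. Chatterjee, "A general method for lower bounds on fluctuations of random variables," *Ann. Probab.*, vol. 47, 2019.

[5] I. Csiszár, "Almost independence and secrecy capacity," *Probl. Inf. Transm.*, vol. 32, 1996.

[6] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[7] T. S. Han, "Folklore in source coding: Information-spectrum approach," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

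[8] M. Hayashi, "Second-order asymptotics in fixed-length source coding and intrinsic randomness," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[9] H. Mahdavifar and A. Vardy, "Achieving the secrecy capacity of wiretap channels using polar codes," *IEEE Trans. Inf. Theory*, vol. 57, 2011. arXiv:1007.3568.

[10] F. Pernice, O. Sprumont, and M. Wootters, "List-decoding capacity implies capacity on the q-ary symmetric channel," arXiv:2410.20020, 2024.

[11] A. Thangaraj, S. Dihidar, A. R. Calderbank, S. W. McLaughlin, and J.-M. Merolla, "Applications of LDPC codes to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[12] J.-P. Tillich and G. Zémor, "Discrete isoperimetric inequalities and the probability of a decoding error," *Combin. Probab. Comput.*, vol. 9, 2000.

[13] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, 2020. arXiv:1805.04625.

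[14] S. Watanabe, R. Matsumoto, and T. Uyematsu, "Strongly secure privacy amplification cannot be obtained by encoder of Slepian-Wolf code," *IEICE Trans. Fundamentals*, vol. E93-A, no. 9, pp. 1650–1659, 2010.

[15] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[16] W. Yang, R. F. Schaefer, and H. V. Poor, "Wiretap channels: Nonasymptotic fundamental limits," *IEEE Trans. Inf. Theory*, vol. 65, 2019.
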